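# Tikhonov Regularized Poisson Likelihood Estimation: The Sharp Range of $L^p$ Convergence for Finitely Smoothing Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardsley and Laobeul stated that nonnegatively constrained, Tikhonov regularized Poisson likelihood estimates converge in every $L^p$, $p\ge1$. Standard regularization theory gives $p\le2$. We determine the true range for blurs that smooth by order $m>1$ on the periodic unit square, under the classical rule $\alpha\to0$, $\delta^2/\alpha\to0$. For every nonzero bounded image, the estimates converge for $p\le(m+3)/2$ if $m<3$, and for $p<3$ if $m=3$. If $m>3$, they converge for $p\le3$, provided the image also satisfies a reverse Hölder condition that allows edges and dark regions. No smoothness of the image is required. For each larger $p$, convergence can fail even for a constant image, and without the constraint it can fail for each $p>2$. We also prove $L^3$ convergence for Gaussian-type blurs and images bounded between positive constants.

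**Keywords:** regularization, ill-posed problems, Poisson likelihood, nonnegativity constraints, interpolation inequalities.

**AMS Subject Classification:** 65J22, 47A52, 46E35.

## 1 Introduction

A basic task in imaging is to recover a nonnegative intensity $u_{\rm exact}$ from blurred photon counts. We work on the periodic unit square $\Omega=\mathbb R^2/\mathbb Z^2$. The expected data are $Au_{\rm exact}+\gamma$, where $A$ is the blurring operator and $\gamma\ge0$ is the background. Absorbing the readout variance $\sigma^2$ of a CCD camera into the Poisson model, as in [12], gives for data $z$ the negative log-likelihood

$$T_0(Au;z)=\int_\Omega\big((Au+b)-(z+\sigma^2)\log(Au+b)\big)\,dx,\qquad b=\gamma+\sigma^2>0.$$

The Tikhonov regularized estimate solves

$$\min_{u\in\mathcal C}\Big\{T_\alpha(Au;z)=T_0(Au;z)+\frac\alpha2\|u\|_2^2\Big\},\qquad \mathcal C=\{u\in L^2(\Omega):u\ge0\}.\tag{1}$$

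Given operators $A_n$, data $z_n\in L^2(\Omega)$ and parameters $\alpha_n>0$, let $u_n$ solve the corresponding problem (1). We measure the combined error in the data and the operator by

$$\delta_n=\|z_n-\gamma-A_nu_{\rm exact}\|_2 .$$

Bardsley and Laobeul [2, Theorem 2.8] state that $u_n\to u_{\rm exact}$ strongly in $L^p(\Omega)$ for all $p\ge1$. They assume that $z_n\to Au_{\rm exact}+\gamma$ uniformly, that $A_n\to A$ in the $L^1$ operator norm, that $\alpha_n\to0$, and that

$$\Big(T_0(A_nu_{\rm exact};z_n)-\inf_{u\in\mathcal C}T_0(A_nu;z_n)\Big)\Big/\alpha_n\tag{2}$$

is bounded. Their proof treats bounded subsets of $L^2$ as precompact in $L^p$, and we show in Section 3 that the statement is false.

The established theory concerns $p\le2$. For least squares, convergence in $L^2$ under the rule $\delta_n^2/\alpha_n\to0$ is classical [7]. For the Poisson likelihood, a general framework appears in [1], and error estimates, including random data and operator errors, appear in [8, 9, 15]. Those estimates use the Bregman distance of the penalty, which for (1) measures the $L^2$ error. Convergence in stronger norms has been obtained by changing the penalty or assuming smoothness of the solution; see [5, 11, 14], and [3] for moment problems. We know of no earlier valid result for (1) with $p>2$ and no smoothness assumption.

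Our objective is to find the exponents for which (1) does converge. For blurs that smooth by order $m>1$, the answer is

$$I_m=\begin{cases}[1,(m+3)/2],&1<m<3,\\ [1,3),&m=3,\\ [1,3],&m>3.\end{cases}$$

Theorem 2.6 proves convergence for $p\in I_m$, with an error estimate, when $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$. It covers all nonzero bounded images if $m\le3$, and those satisfying Definition 2.1 if $m>3$. Theorem 3.2 shows that no exponent can be added.

The gain beyond $p=2$ comes from the constraint. A minimizer is the positive part of a smooth function $v$. A tall peak cannot be cancelled by nearby negative values, so it must be narrow, and this is costly in terms of $v$. Theorem 2.5 expresses this as an interpolation inequality. The idea that a one-sided bound improves interpolation with a negative norm appears in the work of Cinti and Otto [6] and Ledoux [10], for first derivatives of the function itself. Our proof also uses the classical stopping time and covering methods of Calderón, Zygmund and Whitney [13].

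Section 2 contains the convergence analysis and Section 3 the counterexamples. Conclusions follow in Section 4.

## 2 Theoretical Analysis

We first fix notation and hypotheses. Put $v_\pm=\max\{\pm v,0\}$, $\langle k\rangle=(1+|k|^2)^{1/2}$, and

$$\|v\|_{H^t}^2=\sum_{k\in\mathbb Z^2}\langle k\rangle^{2t}|\hat v(k)|^2,\qquad \Delta_y^2v(x)=v(x+y)+v(x-y)-2v(x).$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. Fix a real Schwartz function $\psi$ on $\mathbb R^2$ with $\hat\psi=1$ for $|\xi|\le2$ and $\hat\psi=0$ for $|\xi|\ge4$, and set $\psi_N(x)=N^2\psi(Nx)$.

Let $B(x,t)\subset\Omega$ be the closed ball for the maximum metric, so that $B(x,t)=\Omega$ when $t\ge1/2$. For a half-open dyadic square $Q$ of side $r_Q\le1$, let $\lambda Q$ be the concentric ball of radius $\lambda r_Q/2$.

We assume that the linear operators $A_n$ preserve nonnegativity and that, for a fixed $m>1$ and all $u\in L^2(\Omega)$,

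$$\|A_nu\|_\infty\le C_A\|u\|_2,\qquad \|A_nu\|_2\le C_A\|u\|_{H^{-m}},\qquad \|u\|_{H^{-m}}\le C_A\big(\|A_nu\|_2+\sqrt{\alpha_n}\,\|u\|_2\big).\tag{3}$$

This is the usual finite smoothing condition, with its lower bound relaxed to admit pixel binning. It holds for $A_n=A$ whenever

$$Au=a*u,\qquad a\ge0,\qquad |\hat a(k)|\asymp\langle k\rangle^{-m}.\tag{4}$$

The periodic Bessel kernel is an example. Under (4), the condition $m>1$ says exactly that $a\in L^2$, as assumed in [2].

**Definition 2.1** A bounded function $f\ge0$ is *regular* if there is a constant $C_f$ such that

$$\operatorname*{ess\,sup}_{B(x,2t)}f\le\frac{C_f}{|B(x,t)|}\int_{B(x,t)}f$$

for all $t>0$ and all $x$ in the support of the measure $f\,dx$.

Every measurable function lying between two positive constants is regular. So is every function that vanishes outside a Lipschitz domain $D$ and is comparable to $\operatorname{dist}(\cdot,\partial D)^\beta$ inside it, for some $\beta\ge0$. The case $\beta=0$ describes an arbitrarily textured object against a dark sky.

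### 2.1 Existence of Minimizers and an Energy Estimate

In this subsection we drop the index $n$ and write $f=u_{\rm exact}\in\mathcal C$.

**LEMMA 2.2** *Let $A$ be compact on $L^2$, preserve nonnegativity, and satisfy $\|Au\|_\infty\le C_A\|u\|_2$. Then (1) has a solution, and every solution satisfies*

$$u=v_+,\qquad \alpha v=A^*g,\qquad g=\frac{z-\gamma-Au}{Au+b}.\tag{5}$$

*If $z+\sigma^2\ge0$, the solution is unique and is characterized by (5). For any solution, put*

$$e=u-f,\qquad \mathcal E=\|e\|_2^2+\int fv_-+\frac1\alpha\|Ae\|_2^2 .$$

*If $\delta^2\le\alpha$, then*

$$\mathcal E\lesssim\delta^2/\alpha+|\langle e,f\rangle|\lesssim1,\qquad \|g\|_2^2\lesssim\delta^2+\alpha\mathcal E,\tag{6}$$

*with constants depending only on $C_A$, $\|f\|_2$ and positive upper and lower bounds for $b$.*

*Proof* Since $\log(\cdot+b)$ is Lipschitz on $[0,\infty)$, the functional $T_0$ is sequentially weakly continuous on $\mathcal C$ and has at most linear growth. Hence a minimizer exists. Its first order condition is $\langle\alpha u-A^*g,w-u\rangle\ge0$ for all $w\in\mathcal C$, which is (5). If $z+\sigma^2\ge0$, then $T_\alpha$ is strictly convex, which gives uniqueness and the converse.

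Let $\zeta=z-\gamma-Af$. Since $uv_-=0$, we have $\langle e,v\rangle=\|e\|_2^2+\langle e,f\rangle+\int fv_-$. On the other hand,

$$\alpha\langle e,v\rangle=\int\frac{\zeta\,Ae-(Ae)^2}{Au+b}\le\frac{\delta^2}{2b}-\frac12\int\frac{(Ae)^2}{Au+b}.$$

Together these show that $\|e\|_2\lesssim1$. Hence $Au+b\lesssim1$, and the bound on $\mathcal E$ follows. Finally, $\|g\|_2\le(\delta+\|Ae\|_2)/b$. $\square$

### 2.2 An Interpolation Inequality

We need two elementary lemmas. The first bounds the height of a peak in terms of its mass.

**LEMMA 2.3** *Let $v$ be continuous and $u=v_+$. Let $Q$ be a dyadic square of side $r\le1/4$, and let $x\in\overline Q$, $Z\ge1$ and $c,\kappa>0$. Suppose that $Y\subset[-r,r]^2$ has measure $|Y|\ge c\int_{3Q}u$ and that*

$$\Delta^2_{\tau y}v(x)\ge-\tau^\kappa Z\qquad\text{for } y\in Y,\ 0<\tau\le1 .$$

*Then $u(x)^{1+\kappa/2}\le C(c,\kappa)Z$.*

*Proof* Assume $M=u(x)>0$, so that $\int_{3Q}u>0$. Let $\tau=\min\{1,(M/Z)^{1/\kappa}\}$. Then $u(x+\tau y)+u(x-\tau y)\ge M$ for $y\in Y$. Integration over $Y$ gives $M|Y|\le2\tau^{-2}\int_{3Q}u$, so $M\tau^2\le2/c$. Thus either $M\le2/c$ or $M^{1+2/\kappa}\le(2/c)Z^{2/\kappa}$. Each alternative implies the claim. $\square$

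**LEMMA 2.4** *Let $\mathcal O$ be a family of subsets of $\Omega$. Let $\mathcal W(\mathcal O)$ consist of the maximal dyadic squares $W$ for which $15W$ lies in some member of $\mathcal O$. Then the sets $5W$ have overlap bounded by an absolute constant.*

*Proof* Suppose that $5W$ meets $5W'$ and $r_{W'}\le r_W/4$. The $15$-fold dilate of the parent of $W'$ lies within distance $18r_{W'}+\frac52r_W\le7r_W$ of the center of $W$. It is therefore contained in $15W$, contrary to the maximality of $W'$. So the squares whose $5$-fold dilates contain a given point have sides within a factor $2$ of each other. Since these squares are disjoint, their number is bounded. $\square$

**THEOREM 2.5** *(Interpolation Inequality) Let $m>1$ and let $p\in I_m$, $p\ge2$. Let $0\le f\le1$, and assume that $f$ is regular if $m>3$. If $v\in H^m(\Omega)$ and $\|v_+\|_1\le2\|f\|_1$, then*

$$\|v_+-f\|_p^p\le C\Big(\|v_+-f\|_2^2+\int fv_-+\|v_+-f\|_{H^{-m}}\|v\|_{H^m}\Big).\tag{7}$$

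*The constant depends only on $m$, $p$ and, if $m>3$, on $C_f$.*

*Proof* We may assume $p>2$. Put

$$u=v_+,\quad e=u-f,\quad \mu=u\,dx,\quad \nu=f\,dx,\quad s=m-1,\quad \kappa=2(p-2).$$

Then $0<\kappa\le\min\{s,2\}$, with $\kappa<2$ if $s=2$. Since $m>1$, the function $v$ is continuous.

*Step 1: A decomposition.* Call a dyadic square $Q$ *heavy* if $\mu(3Q)>2\nu(5Q)$. Because $\mu(\Omega)\le2\nu(\Omega)$, heavy squares have side at most $1/8$. Let

$$\mathcal W=\mathcal W(\{3Q:Q\text{ heavy}\}),\qquad P_W=\mu(3W),\qquad W^*=600W,$$

and discard the squares with $P_W=0$. Each $W\in\mathcal W$ has $r_W\le1/64$. If $u(x)>6$, all sufficiently small dyadic squares containing $x$ are heavy, since $6\cdot9>2\cdot25$. Thus $\mathcal W$ covers $\{u>6\}$.

We claim that

$$\sum_{W\in\mathcal W}r_W^{2s}P_W^2\lesssim\|e\|_{H^{-m}}^2.\tag{8}$$

Choose a smooth even function $0\le\eta\le1$ that equals $1$ on $[-\frac74,\frac74]^2$ and is supported in $[-\frac94,\frac94]^2$. If $Q$ is heavy with side $r$ and $x\in\frac12Q$, then

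$$\int_{\mathbb R^2}e(y)\,\eta\big((y-x)/r\big)\,dy\ge\mu(3Q)-\nu(5Q)\ge\tfrac12\mu(3Q).$$

Square this, integrate in $x$, and apply Parseval's identity at each dyadic scale $r\le1$. The result is

$$\sum_{Q\text{ heavy}}r_Q^{2s}\mu(3Q)^2\lesssim\sum_k|\hat e(k)|^2\sum_r r^{2m}|\hat\eta(rk)|^2\lesssim\|e\|_{H^{-m}}^2 .$$

Assign to each $W$ a heavy $Q$ with $15W\subset3Q$. Then $r_W\le r_Q$. By Lemma 2.4, the numbers $P_W$ assigned to $Q$ have sum $\lesssim\mu(3Q)$. This proves (8).

*Step 2: A packing estimate.* There is an absolute constant $C_0$ such that every finite $\mathcal G\subset\mathcal W$ satisfies

$$\sum_{W\in\mathcal G}P_W\le C_0\,\nu(O),\qquad O=\bigcup_{W\in\mathcal G}W^*.\tag{9}$$

To see this, note first that a dyadic square $U$ which meets $3W$ and has $r_U\ge32r_W$ is not heavy. Indeed, $3U$ contains the $15$-fold dilate of the parent of $W$, and $W$ is maximal.

Next, each point of $3W$ lies in a dyadic square $U_0$ of side $32r_W$, and $15U_0\subset W^*$. Hence $\bigcup_{\mathcal G}3W$ is covered by squares $U\in\mathcal W(\{O\})$ that are not heavy. Summing over these $U$ and using Lemma 2.4 twice, we get

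$$\sum_{W\in\mathcal G}P_W\lesssim\sum_U\mu(U)\le2\sum_U\nu(5U)\lesssim\nu(O).$$

This is (9). In particular, $P_W\le C_0\nu(W^*)\lesssim r_W^2$.

If $f$ is regular, we also have

$$\operatorname*{ess\,sup}_{3W^*}f\lesssim r_W^{-2}\nu(W^*),\qquad\text{and hence}\qquad \nu(3W^*)\lesssim\nu(W^*).\tag{10}$$

Indeed, since $P_W>0$, one of the squares $U_0$ has $2\nu(5U_0)\ge\mu(3U_0)>0$. So the support of $\nu$ contains a point $x_0$ within $100r_W$ of the center of $W$. Then $B(x_0,200r_W)\subset W^*$ and $3W^*\subset B(x_0,1600r_W)$. Three applications of Definition 2.1 give (10).

*Step 3: A level for each square.* Set

$$\vartheta_W=\begin{cases}P_W/(2C_0),&m\le3,\\ \nu(W^*)/2,&m>3.\end{cases}$$

In both cases $0<\vartheta_W\le\nu(W^*)/2$. Let $t_W$ be the least $t\ge2$ for which $\nu(W^*\cap\{|v|\le t\})\ge\vartheta_W$, and put $E_W=W^*\cap\{|v|\le t_W\}$. By $f\le1$ and by (10), respectively,

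$$|E_W|\gtrsim P_W\quad\text{if }m\le3,\qquad\qquad |E_W|\gtrsim r_W^2\quad\text{if }m>3.\tag{11}$$

Fix $t\ge2$, and let $\mathcal G$ be a finite family of squares with $t_W>t$. If $m\le3$, then (9) gives

$$\sum_{\mathcal G}P_W\le C_0\,\nu\{|v|>t\}+\frac12\sum_{\mathcal G}P_W .$$

If $m>3$, Vitali's covering lemma selects disjoint sets $W_i^*$, with $W_i\in\mathcal G$, whose triples cover $O$. Then (9) and (10) give

$$\sum_{\mathcal G}P_W\lesssim\sum_i\nu(W_i^*)\le2\nu\{|v|>t\}.$$

In either case $\sum_{t_W>t}P_W\lesssim\nu\{|v|>t\}$. Integration over $t\ge2$ yields

$$\sum_W(t_W-2)P_W\lesssim\int f\,(|v|-2)_+\le\int fv_-+\|e\|_2^2 .\tag{12}$$

*Step 4: Polynomial approximation.* Let $K=3$ if $m\le3$, and otherwise fix an integer $K>m$. When working with polynomials, we lift $W^*$ to a square of side $600r_W$ in $\mathbb R^2$ and regard $v$ as periodic. The lower bounds (11) persist under this lift.

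We shall find polynomials $\pi_W$ of degree less than $K$ and numbers $d_W\ge0$ such that

$$\sum_Wd_W^2\lesssim\|v\|_{H^m}^2\tag{13}$$

and, writing $r=r_W$,

$$\sup_{W^*}|v-\pi_W|\lesssim r^sd_W,\qquad |\Delta^2_{\tau y}(v-\pi_W)(x)|\lesssim\tau^\kappa r^sd_W\tag{14}$$

for $x\in\overline W$, $y\in[-r,r]^2$ and $0<\tau\le1$.

Write $v=\sum_{l\ge0}v_l$, where $v_0=\psi_1*v$ and $v_l=(\psi_{2^l}-\psi_{2^{l-1}})*v$ for $l\ge1$. The series converges uniformly. For a dyadic square $R$ of side $2^{-l}$, put

$$\beta_R=2^{ls}\max_{0\le i\le K}2^{-li}\sup_R|\nabla^iv_l| .$$

Apply the scaled embedding $H^2(R)\subset L^\infty(R)$ to the derivatives of $v_l$, and use $\|\nabla^iv_l\|_2\lesssim2^{li}\|v_l\|_2$. This gives

$$\sum_R\beta_R^2\lesssim\sum_l2^{2l(s+1)}\|v_l\|_2^2\lesssim\|v\|_{H^m}^2 .$$

For $W$ of side $r=2^{-j}$, let $v^W=\sum_{l\le j}v_l=\psi_{1/r}*v$. Let $\pi_W$ be the Taylor polynomial of $v^W$ of degree $K-1$ at the center of $W$. Define

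$$d_W=r^{K-s}\sup_{W^*}|\nabla^Kv^W|+r^{-s}\sum_{l>j}\sup_{W^*}|v_l|+\sup_{R\subset3W}\beta_R .$$

Taylor's theorem gives the first bound in (14). It also gives

$$|\Delta^2_{\tau y}(v-\pi_W)(x)|\lesssim r^sd_W\Big(\tau^2+\sum_{i\ge1}2^{-is}\min\{1,4^i\tau^2\}\Big).$$

The expression in parentheses is $O(\tau^s)$, $O(\tau^2\log(2/\tau))$ or $O(\tau^2)$, according as $s<2$, $s=2$ or $s>2$. This proves (14).

It remains to prove (13). The third term of $d_W$ is handled by the bounded overlap of the sets $3W$. For the other two, let $\beta_l(W)$ be the largest $\beta_R$ among the squares of side $2^{-l}$ that meet $W^*$, with $\beta_l(W)=0$ for $l<0$.

Fix $i\in\mathbb Z$. A given $R$ meets $W^*$ for $\lesssim4^{\max\{i,0\}}$ dyadic squares $W$ of side $2^{-i}r_R$. Hence the sequence $(\beta_{j-i}(W))_W$, where $r_W=2^{-j}$, has $\ell^2$ norm $\lesssim2^{\max\{i,0\}}\|v\|_{H^m}$. The first two terms of $d_W$ are at most

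$$\sum_{i\ge0}2^{-i(K-s)}\beta_{j-i}(W)\qquad\text{and}\qquad\sum_{i<0}2^{is}\beta_{j-i}(W).$$

Minkowski's inequality bounds the second in $\ell^2$ because $s>0$. It bounds the first whenever $K-s-1=K-m>0$.

The only case left is $K=m=3$. There the first term satisfies

$$r\sup_{W^*}|\psi_{1/r}*\nabla^3v|\lesssim r\inf_W\mathcal M(|\nabla^3v|),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. The squares $W$ are disjoint and $\mathcal M$ is bounded on $L^2$ [13], so (13) follows.

*Step 5: The height of $u$.* Put $Z_W=t_W+r^sd_W$, where $r=r_W$. By (14), $|\pi_W|\lesssim Z_W$ on $E_W$. We claim that there is a set $Y\subset[-r,r]^2$ such that

$$|Y|\gtrsim P_W,\qquad \Delta^2_{\tau y}\pi_W(x)\ge-C\tau^2Z_W\quad(x\in\overline W,\ y\in Y,\ 0<\tau\le1).\tag{15}$$

Suppose $m>3$. The Remez inequality of Brudnyi and Ganzburg [4] bounds the supremum of $|\pi|$ over a square by a multiple of its supremum over a measurable subset, for any polynomial $\pi$. The multiple depends only on the degree and on a positive lower bound for the relative measure of the subset. By (11), it follows that $\sup_{W^*}|\pi_W|\lesssim Z_W$. Hence $r^2|\nabla^2\pi_W|\lesssim Z_W$ on $W^*$. Since $P_W\lesssim r^2$, the set $Y=[-r,r]^2$ satisfies (15).

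Suppose $m\le3$, so that $\pi_W$ has a constant Hessian $H$. Use orthonormal coordinates that diagonalize $H$, and let $\lambda_1,\lambda_2\ge0$ be the negative parts of its eigenvalues. Set

$$h_i=\min\{r/2,(Z_W/\lambda_i)^{1/2}\},\qquad Y=\{|y_1|\le h_1,\ |y_2|\le h_2\},$$

with $h_i=r/2$ if $\lambda_i=0$. The set $Y$ lies in the disc of radius $r$, and on it $\Delta^2_{\tau y}\pi_W=\tau^2y^THy\ge-2\tau^2Z_W$. Moreover, $W^*\cap\{|\pi_W|\le CZ_W\}$ has measure $\lesssim h_1h_2$, as the following three cases show.

- If $h_1=h_2=r/2$, this follows from $|W^*|\lesssim r^2$.
- If exactly one $h_i$ is less than $r/2$, the set meets each line in direction $i$ in length $\lesssim(Z_W/\lambda_i)^{1/2}=h_i$.
- If both are less than $r/2$, the set lies in an ellipse or elliptical annulus of area $\lesssim Z_W/\sqrt{\lambda_1\lambda_2}=h_1h_2$.

Thus $|Y|\gtrsim|E_W|\gtrsim P_W$ by (11), and (15) holds again.

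By (14) and (15), Lemma 2.3 applies with $Z$ a constant multiple of $Z_W$. Since $1+\kappa/2=p-1$, we obtain $\sup_Wu^{p-1}\lesssim Z_W$.

*Step 6: Summation.* On $\{u\le6\}$ we have $|e|^p\lesssim e^2$. On $\{u>6\}$ we have $|e|\le u\le e^2$. Therefore

$$\|e\|_p^p\lesssim\|e\|_2^2+\sum_WZ_W\,\mu(W\cap\{u>6\})\lesssim\|e\|_2^2+\sum_W(t_W-2)P_W+\sum_Wr_W^sP_Wd_W .$$

Apply (12) to the first sum on the right. Apply the Cauchy–Schwarz inequality, (8) and (13) to the second. This gives (7). $\square$

### 2.3 Convergence of Minimizers

Define

$$D(\alpha)=\sum_k\min\{1,\alpha\langle k\rangle^{2m}\}\,|\hat u_{\rm exact}(k)|^2 .$$

By dominated convergence, $D(\alpha)\to0$ as $\alpha\to0$. We can now prove the main result.

**THEOREM 2.6** *(Convergence of Minimizers) Let the $A_n$ preserve nonnegativity and satisfy (3) with $m>1$. Let $u_{\rm exact}\in\mathcal C$ be bounded and nonzero, and assume that it is regular if $m>3$. For each $p\in I_m$ with $p\ge2$ there are $C,\alpha_*>0$ such that every minimizer $u_n$ satisfies*

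$$\|u_n-u_{\rm exact}\|_p^p\le C\Big(\frac{\delta_n^2}{\alpha_n}+D(\alpha_n)\Big)\qquad\text{whenever }\delta_n^2\le\alpha_n\le\alpha_* .\tag{16}$$

*The constants depend only on $u_{\rm exact}$, $m$, $p$, $C_A$ and positive upper and lower bounds for $b$. In particular, if $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$, then $u_n\to u_{\rm exact}$ strongly in $L^p(\Omega)$ for every $p\in I_m$.*

*Proof* We use the notation of Lemma 2.2. By (3), $\|e\|_{H^{-m}}^2\lesssim\alpha\mathcal E$. The Cauchy–Schwarz inequality then gives

$$|\langle e,f\rangle|\le D(\alpha)^{1/2}\big(\|e\|_2^2+\alpha^{-1}\|e\|_{H^{-m}}^2\big)^{1/2}\lesssim\big(D(\alpha)\,\mathcal E\big)^{1/2}.$$

Inserting this in (6), we find $\mathcal E\lesssim\delta^2/\alpha+D(\alpha)$.

By (3) and duality, $A^*$ maps $L^2$ boundedly into $H^m$. Hence (5) and (6) give $\alpha\|v\|_{H^m}^2\lesssim\delta^2/\alpha+\mathcal E$. Consequently

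$$\|e\|_2^2+\int fv_-+\|e\|_{H^{-m}}\|v\|_{H^m}\lesssim\delta^2/\alpha+D(\alpha).$$

Also $|\int e|\le\|e\|_{H^{-m}}\lesssim\sqrt\alpha$, so $\|u\|_1\le2\|f\|_1$ when $\alpha_*$ is small. Theorem 2.5, applied to $f/\|f\|_\infty$ and $v/\|f\|_\infty$, yields (16). Convergence for $p<2$ follows from Hölder's inequality. $\square$

The theorem does not require $z_n+\sigma^2\ge0$, so it applies to CCD data with Gaussian readout noise. Divide $\Omega$ into $N^2$ square pixels $\Omega_i$. For exposure time $t$, suppose that pixel $i$ records

$$X_i\sim{\rm Poiss}\Big(t\int_{\Omega_i}(Au_{\rm exact}+\gamma)\Big)+\mathcal N(0,\sigma_0^2),$$

where all terms are independent. Let $\Pi_N$ denote averaging over pixels. We solve (1) with the operator $\Pi_NA$, the data $z=N^2X_i/t$ on $\Omega_i$, and $\sigma^2=N^2\sigma_0^2/t$.

**COROLLARY 2.7** *(CCD Data) Let $A$ satisfy (4) with $m>1$, let $\gamma>0$, and let $u_{\rm exact}$ be as in Theorem 2.6. If $\alpha=N^{-2m}$, $N\to\infty$ and $N^{2m+2}/t\to0$, then any measurable choice of minimizers converges in probability to $u_{\rm exact}$ in $L^p(\Omega)$, for every $p\in I_m$.*

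*Proof* The operator $\Pi_NA$ preserves nonnegativity and satisfies the first two bounds in (3). For the third, write $u=u'+u''$, where $u'$ contains the frequencies $|k|\le cN$. For small $c$, the Poincaré inequality on pixels gives $\|(I-\Pi_N)Au'\|_2\le\frac12\|Au'\|_2$. Hence

$$\|u\|_{H^{-m}}\asymp\|Au\|_2\le2\|\Pi_NAu\|_2+3\|Au''\|_2\lesssim\|\Pi_NAu\|_2+N^{-m}\|u\|_2 .$$

Summing the pixel variances gives

$$\mathbb E\,\delta^2=\frac{N^2}t\int_\Omega(Au_{\rm exact}+\gamma)+\frac{\sigma_0^2N^4}{t^2}=o(\alpha).$$

Since $b\to\gamma>0$, the result follows from (16) and Markov's inequality. $\square$

The exponent $3$ is also attained for rapidly decaying transfer functions, if the image is bounded away from zero. The next theorem covers $\hat a(k)=\exp(-c|k|^\beta)$ with $0<\beta\le2$. This includes Gaussian blur ($\beta=2$) and long exposure atmospheric blur ($\beta=5/3$). Condition (3) is not assumed.

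**THEOREM 2.8** *(Rapidly Decaying Transfer Functions) Let $A_nu=a*u$, where $a\ge0$ and $|\hat a(k)|\asymp\omega(|k|)$. Assume that $\omega$ is positive, continuous and nonincreasing, and that $\omega(2t)\lesssim t^{-4}\omega(t)$ for $t\ge1$. Let $u_{\rm exact}$ lie between two positive constants. If $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$, then $u_n\to u_{\rm exact}$ in $L^3(\Omega)$.*

*Proof* Lemma 2.2 applies. By (6), $e$ is bounded in $L^2$ and $\|Ae\|_2+\|g\|_2\lesssim\sqrt\alpha$. Since $A$ is injective, $e\to0$ weakly. Hence $\mathcal E\to0$, again by (6).

For small $\alpha$, choose a real $N$ with $\omega(N)=\sqrt\alpha$; then $N\to\infty$. The Cauchy–Schwarz inequality and (5) give

$$\sum_{|k|\le N/2}|\hat e(k)|\lesssim\frac{N\omega(N)}{\omega(N/2)}\lesssim1,\qquad \sum_{|k|>2N}|k|^2|\hat v(k)|\lesssim\Big(\sum_{|k|>2N}\frac{|k|^4\omega(|k|)^2}{\omega(N)^2}\Big)^{1/2}\lesssim1 .\tag{17}$$

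Partition $\Omega$ into dyadic squares $Q$ of side $r\in(1/(2N),1/N]$. Fix a Schwartz function $\varphi\ge0$ with $\varphi\ge1$ on $[-2,2]^2$ and with $\hat\varphi$ supported in $|\xi|\le1/2$. By (17), the convolution of $u=f+e$ with $N^2\varphi(N\cdot)$ is uniformly bounded. Since $u\ge0$, it follows that $\int_{3Q}u\lesssim r^2$.

Next write $v=(v-\psi_N*v)+\psi_N*f+\psi_N*(v-f)$. By (17),

$$r^2\sup_{3Q}|\nabla^2v|\lesssim1+G_Q,\qquad G_Q=r^2\sup_{3Q}|\nabla^2\psi_N*(v-f)|.$$

The rapid decay of $\nabla^2\psi$ gives $\sum_Qr^2G_Q\lesssim\|v-f\|_1$.

Lemma 2.3, with $\kappa=2$ and $Y=[-r,r]^2$, now shows that $\sup_Qe^2\lesssim1+G_Q$. Since $\int_Q|e|\lesssim r^2$ and $f$ is bounded below,

$$\|e\|_3^3\lesssim\|e\|_1+\sum_Qr^2G_Q\lesssim\|e\|_1+\int v_-\lesssim\mathcal E^{1/2}+\mathcal E\to0.\qquad\square$$

*Remark 2.9* For convolution operators, a small change of the estimator removes the regularity and positivity assumptions. Choose $c>0$ with $c\,\hat a(0)<b$, solve (1) with $\gamma$ replaced by $\gamma-c\,\hat a(0)$, and subtract $c$ from the solution. Theorems 2.6 and 2.8 then apply to $u_{\rm exact}+c$, with the same $\delta_n$, for every bounded $u_{\rm exact}\ge0$.

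## 3 Sharpness of the Exponent

In this section we construct a function with a narrow peak, and then use (5) to find data for which its positive part is the minimizer.

### 3.1 Preliminaries

Fix $m>1$ and an integer $K>m$. For an integer $J\ge1$, put

$$w=4^{-J},\qquad M=w^{-2},\qquad \Gamma=\begin{cases}M^{(m+1)/2},&m<3,\\ M^2/\sqrt J,&m=3,\\ M^2,&m>3.\end{cases}$$

If $1\le p<\infty$ and $p\notin I_m$, then $M^{p-1}/\Gamma\to\infty$ as $J\to\infty$.

**LEMMA 3.1** *There is $\Phi\in C^\infty(\mathbb R^2)$, equal to $1$ outside a disc independent of $J$, such that*

$$\|\Phi-1\|_{H^m(\mathbb R^2)}\lesssim\Gamma,\qquad \big|\widehat{(\Phi_+-1)}(\xi)\big|\lesssim\min\{1,|\xi|^K\},\qquad \Phi\ge\tfrac34M\ \text{ for }|x|\le w/2 .$$

*The constants do not depend on $J$.*

*Proof* Let $0\le\theta\le1$ be smooth, equal to $1$ for $|x|\le1/2$, and supported in the unit disc. Define

$$S(x)=\begin{cases}M\theta(x/w),&m<3,\\ M\big(\theta(x)-w^{-2}|x|^2G(x)\big),&m=3,\\ M\theta(x)\big(1-w^{-2}|x|^2\big),&m>3,\end{cases}\qquad G(x)=\frac1J\sum_{l=0}^{J-1}\theta(2^lx).$$

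For $m\ne3$, the bound $\|S\|_{H^m}\lesssim\Gamma$ is immediate. For $m=3$, the functions $\nabla^3(|x|^2\theta(2^lx))$ have equal $L^2$ norms and are supported in nonoverlapping annuli. The Poincaré inequality then gives $\||x|^2G\|_{H^3}\lesssim J^{-1/2}$, so the same bound holds.

We have $G=1$ for $|x|\le2^{-J}$, and $w^{-2}|x|^2G\ge4^J\theta/J\ge\theta$ elsewhere. Hence $S_+=M(1-|x|^2/w^2)_+$ when $m\ge3$. In all cases, therefore, $S\ge3M/4$ for $|x|\le w/2$ and $\|\max\{S,-1\}\|_1\lesssim1$.

Choose smooth functions $\chi_\beta$, $|\beta|<K$, that are supported in $1<|x|<2$ and biorthogonal to the monomials $x^\beta$, $|\beta|<K$. Put

$$\chi(x)=-\sum_{|\beta|<K}L^{-2-|\beta|}\chi_\beta(x/L)\int y^\beta\max\{S(y),-1\}\,dy .$$

For a large $L$ independent of $J$, we have $|\chi|\le1/2$ and $\|\chi\|_{H^m}\lesssim1$.

Let $\Phi=1+S+\chi$. Then $\Phi_+-1=\max\{S,-1\}+\chi$. This function has bounded $L^1$ norm and support in a fixed disc, and its moments of order less than $K$ vanish. The Fourier bound follows. $\square$

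### 3.2 Divergence of Minimizers

**THEOREM 3.2** *(Sharpness) Let $A_n=A$ be any operator satisfying (4) with $m>1$, let $u_{\rm exact}=1$, and let $p\in[1,\infty]\setminus I_m$. Then there are $\alpha_n\to0$ and positive continuous data $z_n$ with*

$$\|z_n-(Au_{\rm exact}+\gamma)\|_\infty\to0,\qquad \delta_n^2/\alpha_n\to0,$$

*for which the unique minimizers satisfy $\|u_n\|_p\to\infty$. The quotient (2) tends to zero.*

*Proof* It suffices to treat finite $p$. Define $\rho$ by $\rho^2=(\Gamma M^{p-1})^{-1/2}$. As $J\to\infty$,

$$\rho\to0,\qquad \rho^2\Gamma\to0,\qquad \rho^2M^{p-1}\to\infty .\tag{18}$$

For large $J$, let $V$ be the smooth periodic function equal to $\Phi(x/\rho)$ on $[-\frac12,\frac12]^2$. For a positive integer $N$, set

$$v(x)=V(Nx),\qquad u=v_+,\qquad e=u-1,\qquad \alpha=(\rho/N)^{2m}/\Gamma .$$

Lemma 3.1 and scaling give $\hat e(0)=0$ and

$$\|u\|_p^p\gtrsim\rho^2M^{p-1},\qquad \|v\|_{H^m}\lesssim N^m\rho^{1-m}\Gamma,$$

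$$\|e\|_{H^{-m}}^2\lesssim\sum_{k\ne0}|Nk|^{-2m}\rho^4\min\{1,|\rho k|^{2K}\}\lesssim N^{-2m}\rho^{2m+2}.$$

Define $g$ and $z$ by

$$\hat g(k)=\alpha\,\hat v(k)\big/\overline{\hat a(k)},\qquad z=Au+\gamma+(Au+b)g .\tag{19}$$

Then (5) holds.

Keep $J$ fixed and let $N\to\infty$. Since $V$ is smooth and $m>1$,

$$\|g\|_\infty\lesssim\alpha N^m\sum_k\langle k\rangle^m|\hat V(k)|\to0,\qquad \|Ae\|_\infty\lesssim N^{-m}\|V_+-1\|_2\to0 .$$

We can therefore choose $N=N(J)$ so that $z>0$ and each of $\alpha$, $\|Ae\|_\infty$ and $\|z-A1-\gamma\|_\infty$ is at most $1/J$. By Lemma 2.2, $u$ is the unique minimizer for these data. Moreover,

$$\delta^2/\alpha\lesssim\alpha^{-1}\|e\|_{H^{-m}}^2+\alpha\|v\|_{H^m}^2\lesssim\rho^2\Gamma .$$

By (18), $\delta^2/\alpha\to0$ and $\|u\|_p\to\infty$ as $J\to\infty$.

Finally, put $y=z+\sigma^2$ and $\lambda=A1+b$. Minimizing the integrand of $T_0$ pointwise shows that the numerator of (2) is at most

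$$\int\big(\lambda-y+y\log(y/\lambda)\big)\le\int\frac{(y-\lambda)^2}\lambda\le\frac{\delta^2}b .\qquad\square$$

These examples satisfy the hypotheses of [2, Theorem 2.8] recalled in Section 1, so they disprove its conclusion. Two simpler choices of $v$ in (19) show the roles of the constraint and of the parameter rule.

*Remark 3.3* Without the constraint, no $p>2$ is possible. Replace $\mathcal C$ by $\{u\in L^2:\inf(Au+b)>0\}$, so that (5) holds with $u=v$. Fix a nonzero $\chi\in C_c^\infty(\mathbb R^2)$ whose moments of order less than $K$ vanish. In the proof above, take

$$V=1+M\chi(\cdot/\rho),\qquad \rho^2=M^{-(p+2)/2},\qquad \alpha=(\rho/N)^{2m}.$$

The same estimates give $\delta^2/\alpha\lesssim\rho^2M^2\to0$, whereas $\|u-1\|_p^p\asymp\rho^2M^p\to\infty$.

*Remark 3.4* Boundedness of $\delta_n^2/\alpha_n$, or of (2), does not give strong convergence even in $L^1$. Take $u=v=1+\frac12\cos(2\pi Nx_1)$ and $\alpha=N^{-2m}$ in (19). Then $\|z-A1-\gamma\|_\infty\lesssim\sqrt\alpha$, while $\|u-1\|_1$ is a positive constant.

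## 4 Conclusions

For periodic blurs of order $m>1$, the rule $\alpha_n\to0$, $\delta_n^2/\alpha_n\to0$ guarantees convergence of the estimates (1) in $L^p$ exactly when $p\in I_m$ (Theorems 2.6 and 3.2). This holds over all nonzero bounded images when $m\le3$, and over the regular ones when $m>3$. The part of this range beyond $p=2$ is due entirely to the nonnegativity constraint. Convergence in the same range holds for Poisson–Gaussian CCD data under the scaling of Corollary 2.7.

We have not determined whether regularity can be dropped for the unmodified estimator when $m>3$. Nor do we claim that the exponents are optimal for random noise, or for the blurs of Theorem 2.8.

## References

[1] J. M. Bardsley, *A theoretical framework for the regularization of Poisson likelihood estimation problems*, Inverse Problems and Imaging, 4 (2010), pp. 11–17.

[2] J. M. Bardsley and N. Laobeul, *Tikhonov regularized Poisson likelihood estimation: theoretical justification and a computational method*, Inverse Problems in Science and Engineering, 16 (2008), pp. 199–215.

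[3] J. M. Borwein and A. S. Lewis, *On the convergence of moment problems*, Transactions of the American Mathematical Society, 325 (1991), pp. 249–271.

[4] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Mathematics of the USSR-Izvestiya, 7 (1973), pp. 345–356.

[5] D.-H. Chen and I. Yousept, *Variational source conditions in $L^p$-spaces*, arXiv:2007.13474.

[6] E. Cinti and F. Otto, *Interpolation inequalities in pattern formation*, Journal of Functional Analysis, 271 (2016); arXiv:1509.01189.

[7] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[8] T. Hohage and F. Werner, *Inverse problems with Poisson data: statistical regularization theory, applications and algorithms*, Inverse Problems, 32 (2016), 093001.

[9] T. Hohage and F. Werner, *Error estimates for variational regularization of inverse problems with general noise models for data and operator*, Electronic Transactions on Numerical Analysis, 57 (2022), pp. 127–152.

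[10] M. Ledoux, *Sobolev–Kantorovich inequalities*, Analysis and Geometry in Metric Spaces, 3 (2015), pp. 157–166.

[11] D. Lorenz and D. Trede, *Optimal convergence rates for Tikhonov regularization in Besov scales*, arXiv:0806.0951.

[12] D. L. Snyder, A. M. Hammoud and R. L. White, *Image recovery from data acquired with a charge-coupled-device camera*, Journal of the Optical Society of America A, 10 (1993), pp. 1014–1023.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[14] F. Weidling, B. Sprung and T. Hohage, *Optimal convergence rates for Tikhonov regularization in Besov spaces*, arXiv:1803.11019.

[15] F. Werner and T. Hohage, *Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data*, Inverse Problems, 28 (2012), 104004.
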